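\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Lower bounds on asymptotic regularity\\ in $\delta$-convex spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leu\c{s}tean and Nicolae obtained uniform rates of asymptotic regularity in $(r,\delta)$-convex spaces with $\delta<1$. We show that no iteration can extend their result to $\delta=1$: there is a complete $1$-convex space of diameter $1$, with a reversible bicombing, on which a nonexpansive mapping moves every point by exactly $1$. For $\delta<1$, $N$ mappings and diameter $M$, every method that forms its points using only the mappings and the bicombing needs, in the worst case, at least of order $MN/(\eps\sqrt{1-\delta})$ evaluations to reach a small residual $\eps$. For the cyclic Halpern iteration with optimal weights we find the exact worst-case residual, which is asymptotic to $4MN/((1-\delta)n)$.\\

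\noindent {\em MSC:} 47H09; 47J25; 53C23; 68Q17.\\

\noindent {\em Keywords:} Rates of asymptotic regularity; Lower bounds; Minimal displacement; Halpern iteration; Geodesic bicombing.
\end{abstract}

\section{Introduction}

Let $X$ be a metric space in which a geodesic $t\mapsto(1-t)x\oplus ty$ has been selected between any two points $x,y$, and let $T_1,\ldots,T_N$ be nonexpansive self-mappings of a convex set $C\subseteq X$, with indices read modulo $N$. A point $u\in C$ and weights $\lambda_n\in[0,1]$ determine the iterations
\begin{align}
x_0=u,\quad x_{n+1}&=\lambda_{n+1}u\oplus(1-\lambda_{n+1})T_{n+1}x_n,\label{it1}\\
x_0=u,\quad x_{n+1}&=T_{n+1}\big(\lambda_{n+1}u\oplus(1-\lambda_{n+1})x_n\big).\label{it2}
\end{align}
The first is the cyclic form of Halpern's iteration \cite{Hal}, studied in Hilbert spaces by Bauschke \cite{Bau}. Put $T_{n,N}=T_{n+N}\cdots T_{n+1}$. The sequence $(x_n)$ is {\em asymptotically regular} if its {\em residual} $d(x_n,T_{n,N}x_n)$ tends to $0$.

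Leu\c{s}tean and Nicolae \cite{LN} showed that asymptotic regularity requires much less than nonpositive curvature. They assume only that
\begin{equation}\label{convex}
d\big((1-t)x\oplus ty,\,(1-t)x\oplus tz\big)\le\big(t+\delta(1-t)\big)\,d(y,z)
\end{equation}
for triangles with sides at most $r$, and call such spaces $(r,\delta)$-convex, or $\delta$-convex if $r=\infty$. The definition allows every $\delta\in[0,1]$. For $\delta<1$ and $\operatorname{diam}C\le M\le r/2$, they obtain rates of asymptotic regularity that are independent of $u$ and of the mappings. These rates blow up as $\delta\to1$, exponentially in $1/(1-\delta)$ when $\lambda_n=1/(n+1)$.

The linear case with $N=1$ is now well understood. Sabach and Shtern \cite{SS} obtained residuals of order $1/n$, and their argument was carried over to $W$-hyperbolic spaces in \cite{CL}. In Hilbert spaces Lieder \cite{Lie} found a tight bound, which Park and Ryu \cite{PR} proved optimal among deterministic methods. In normed spaces Contreras and Cominetti \cite{CC} showed that no Mann-type scheme improves on the order $1/n$, and they determined the optimal Halpern weights; see \cite{BCL} for Lipschitz mappings. These lower bounds come from spaces with $\delta=0$, so they do not tell whether the dependence on $\delta$ is due to the proof, to the iteration, or to the geometry. A failure of \eqref{it1} at $\delta=1$ would not settle this either, since \eqref{it1} uses only the geodesics issuing from $u$, whereas \eqref{convex} is available at every point.

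Our main result shows that the obstruction lies in the geometry. Its limiting case is the following.

\begin{theorem}\label{thm-endpoint}
There exist a complete $1$-convex space $X$ of diameter $1$, with a reversible bicombing, and a nonexpansive mapping $T:X\to X$ such that
\[
d(x,Tx)=1\quad\text{for all }x\in X.
\]
\end{theorem}

Thus geodesics that depend nonexpansively on each endpoint do not force a nonexpansive mapping to move any point by less than the diameter. The quantitative version, Theorem \ref{thm-main}, applies to every method that forms its points from $u$ by means of the mappings and the bicombing. It shows that the worst-case number of evaluations is at least of order $MN/(\eps\sqrt{1-\delta})$ for small $\eps$. For the iteration \eqref{it1} we compute the optimal worst-case residual exactly, for all $\delta$, $N$ and $n$ (Theorem \ref{thm-halpern}). For $\delta<1$ the corresponding number of steps is asymptotic to $4MN/((1-\delta)\eps)$. We do not close the gap between $(1-\delta)^{-1/2}$ and $(1-\delta)^{-1}$ for general methods.

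\section{Free $\delta$-convex spaces}

A {\em geodesic bicombing} on a metric space $X$ assigns to all $x,y\in X$ a path $\gamma_{x,y}:[0,1]\to X$ from $x$ to $y$ with $d(\gamma_{x,y}(s),\gamma_{x,y}(t))=|s-t|d(x,y)$. By the triangle inequality it suffices to verify ``$\le$'' here. We write $(1-t)x\oplus ty$ for $\gamma_{x,y}(t)$. The bicombing is {\em reversible} if $\gamma_{x,y}(t)=\gamma_{y,x}(1-t)$, and a set is {\em convex} if it contains $\gamma_{x,y}([0,1])$ whenever it contains $x$ and $y$. Following \cite{LN}, we call $X$ {\em $\delta$-convex} if \eqref{convex} holds for all $x,y,z,t$. Such a space is $(r,\delta)$-convex for every $r$. Rescaling the metric preserves $\delta$-convexity. So does taking a finite product, with the coordinatewise bicombing and with the average or the maximum of the coordinate distances.

Throughout the paper $\delta\in[0,1]$ and
\[
\beta=1-\delta,\qquad \alpha=\sqrt{1-\delta}.
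\]
The constant in \eqref{convex} is then $1-\beta(1-t)$.

Our example is generated freely by one point and one nonexpansive mapping. It is a free algebra of the kind considered in quantitative equational logic \cite{MPP}. A related construction for conical bicombings was used by Basso, Krifka and Soultanis \cite{BKS} to study convex hulls. Defining the space is routine; the difficulty is to bound its distances from below.

{\em Terms} are formal expressions defined inductively. The symbol $u$ is a term. If $x,y$ are terms and $t\in[0,1]$, then $Tx$ and $[x,y]_t$ are terms. The only identification made is
\[
[x,y]_t=[y,x]_{1-t}.
\]
We call $x$ and $y$ the {\em children} of $[x,y]_t$, with {\em weights} $1-t$ and $t$ respectively. The {\em depth} of a term is given by $h(u)=0$, $h(Tx)=h(x)+1$ and $h([x,y]_t)=\max\{h(x),h(y)\}$.

\begin{definition}
{\em Links} and {\em chains} are defined by simultaneous induction. A link $\ell$ joins two terms, can be traversed in either direction, and has a {\em cost} $c(\ell)\ge0$. A chain is a finite walk along links, possibly consisting of a single term, and its cost is the sum of the costs of its links. There are five kinds of links.
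\begin{enumerate}
\item A {\em jump} joins any two terms and has cost $1$.
\item A {\em collapse} joins $[x,y]_0$ and $x$ and has cost $0$.
\item If $\ell$ joins $y$ and $y'$, then $T\ell$ joins $Ty$ and $Ty'$ and has cost $c(\ell)$.
\item If $\ell$ joins $y$ and $y'$, then a {\em side link} carrying $\ell$ joins $[x,y]_t$ and $[x,y']_t$ and has cost $(1-\beta(1-t))c(\ell)$.
\item If $R$ is a chain between $x$ and $y$, then a {\em slide} carrying $R$ joins $[x,y]_s$ and $[x,y]_t$ and has cost $|s-t|c(R)$.
\end{enumerate}
Jumps and collapses have {\em size} $1$. The size of any other link is $1$ plus the size of the link $\ell$ or chain $R$ from which it is built. The size $|P|$ of a chain $P$ is the sum of the sizes of its links.
\end{definition}

Applying $T$ to all terms and links of a chain $Q$ gives a chain $TQ$ of the same cost. Let $d(x,y)$ be the infimum of the costs of the chains from $x$ to $y$. This is a pseudometric bounded by $1$. We denote by $F_\delta$ the completion of the associated metric space.

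\begin{proposition}\label{prop-free}
The formula $\gamma_{x,y}(t)=[x,y]_t$ induces a reversible bicombing for which $F_\delta$ is $\delta$-convex, and $T$ induces a nonexpansive self-mapping of $F_\delta$.
\end{proposition}

\begin{proof}
Links of kinds (ii)--(v) give $d([x,y]_0,x)=d([x,y]_1,y)=0$, $d(Ty,Ty')\le d(y,y')$ and
\begin{align*}
d([x,y]_t,[x,y']_t)&\le(1-\beta(1-t))\,d(y,y'),\\
d([x,y]_s,[x,y]_t)&\le|s-t|\,d(x,y).
\end{align*}
Since $[x,y]_t=[y,x]_{1-t}$, this operation is nonexpansive in each of $x$ and $y$. Hence both operations pass to the quotient and extend to the completion, where the same relations hold by continuity.
\end{proof}

Let $F_\delta^{(n)}$ be the closure in $F_\delta$ of the set of terms of depth at most $n$. It is convex, and $T$ maps it into $F_\delta^{(n+1)}$.

\section{Lower bounds on the rates of asymptotic regularity}

Given a point $u$ and self-mappings $T_1,\ldots,T_N$ of a space with a bicombing, let $C_0=\{u\}$ and let $C_{n+1}$ be the smallest closed convex set containing
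\[
C_n\cup T_1(C_n)\cup\cdots\cup T_N(C_n).
\]
Every point formed from $u$ by $n$ evaluations of the mappings and any number of geodesic combinations lies in $C_n$. The weights, the anchors and the order of the mappings may be chosen adaptively or at random. In particular, $x_n\in C_n$ for \eqref{it1}, for \eqref{it2} and for the Krasnoselski--Mann iteration.

Our main theorem bounds the residual on the whole of $C_n$. We use the convention $0^0=1$.

\begin{theorem}\label{thm-main}
Let $\delta\in[0,1]$.
\begin{enumerate}
\item For all $n\ge0$ and $w\in F_\delta^{(n)}$,
\[
d(w,Tw)\ge\big(1-\sqrt{1-\delta}\,\big)^n.
\]
\item For all $M>0$ and $N\ge1$ there exist a complete $\delta$-convex space $X$ of diameter $M$, with a reversible bicombing, a point $u\in X$ and nonexpansive mappings $T_1,\ldots,T_N:X\to X$, chosen for a given $n\ge0$, such that
\[
d(x,T_{k,N}x)\ge\frac{M}{e\big(1+2\sqrt{1-\delta}\,\lceil n/N\rceil\big)}\quad\text{for all }x\in C_n\text{ and all }k\ge0.
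\]
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec-main}. For $\delta=1$, part (i) says that $d(w,Tw)=1$ for every term $w$. Terms are dense in $F_1$, so Theorem \ref{thm-endpoint} follows. Part (ii) has the following immediate consequence.

\begin{corollary}\label{cor-rate}
Let $\delta<1$. Suppose that a method returns a point $x\in C_n$ with $\min_kd(x,T_{k,N}x)\le\eps$, for every starting point and every family of $N$ nonexpansive self-mappings of a complete $\delta$-convex space of diameter $M$ with a reversible bicombing. Then
\[
\left\lceil\frac nN\right\rceil\ge\frac1{2\sqrt{1-\delta}}\left(\frac M{e\eps}-1\right).
\]
\end{corollary}

For the two iterations of \cite{LN} more can be said. Define
\[
\rho_0=1,\qquad\rho_{k+1}=\rho_k-\frac{1-\delta}4\,\rho_k^2.
\]
Since $1/\rho_{k+1}-1/\rho_k=\beta/(4-\beta\rho_k)$, we have
\[
\frac3{3+(1-\delta)k}\le\rho_k\le\frac4{4+(1-\delta)k},
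\]
and $\rho_k\sim4/((1-\delta)k)$ as $k\to\infty$ when $\delta<1$.

\begin{theorem}\label{thm-halpern}
Let $\delta\in[0,1]$, $M>0$ and $N\ge1$.
\begin{enumerate}
\item There exist a $\delta$-convex space $X$ of diameter $M$, a point $u\in X$ and nonexpansive mappings $T_1,\ldots,T_N:X\to X$ such that, for every sequence $(\lambda_n)$ in $[0,1]$ and every $n\ge0$, both \eqref{it1} and \eqref{it2} satisfy
\[
d(x_n,T_{n,N}x_n)\ge M\max\Big\{\rho_{\lfloor n/N\rfloor},\ \prod_{k=1}^n\big(1-(1-\delta)\lambda_k\big)\Big\}.
\]
\item Let $T_1,\ldots,T_N$ be nonexpansive self-mappings of a convex subset $C$ of an $(r,\delta)$-convex space, with $\operatorname{diam}C\le M\le r$. Take $\lambda_{kN}=\rho_{k-1}/2$ for $k\ge1$ and $\lambda_n=0$ for all other $n$. Then \eqref{it1} satisfies
\[
d(x_n,T_{n,N}x_n)\le M\rho_{\lfloor n/N\rfloor}\quad\text{for all }n\ge0.
\]
\end{enumerate}
\end{theorem}

Thus $M\rho_{\lfloor n/N\rfloor}$ is the exact minimax residual of \eqref{it1}, and it is attained by anchoring once in each cycle. The bicombing used in (i) is not reversible, which the definition in \cite{LN} permits. For $\delta=0$ and $N=1$, the recursion for $\rho_k$ and the optimal weights are those of Contreras and Cominetti \cite{CC}. An upper bound of order $1/n$ can also be derived from the lemma of Sabach and Shtern \cite{SS,CL}; the point of (ii) is that it matches (i).

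\begin{corollary}
Let $\delta<1$ and $\lambda_n=1/(n+1)$. Every rate of asymptotic regularity $\Psi$ for \eqref{it1} or \eqref{it2} that is valid in all $\delta$-convex spaces of diameter $M$ satisfies
\[
\Psi(\eps)\ge(M/\eps)^{1/(1-\delta)}-1.
\]
\end{corollary}

\begin{proof}
Since $1-\beta\lambda\ge(1-\lambda)^\beta$, the product in Theorem \ref{thm-halpern}(i) is at least $(n+1)^{-\beta}$.
\end{proof}

Hence the exponential dependence on $1/(1-\delta)$ in \cite[Corollary 3.3]{LN} cannot be avoided for these weights.

\begin{remark}
Theorem \ref{thm-endpoint} is a borderline result. Suppose that, in a space of diameter $M$, the mapping $y\mapsto\gamma_{u,y}(t)$ is a strict contraction for some $u$ and some $t\in(0,1)$. Iterating $x\mapsto\gamma_{u,Tx}(t)$ then gives $\inf_xd(x,Tx)\le(1-t)M$ for every nonexpansive $T$. So the Lipschitz constant $1$ in Theorem \ref{thm-endpoint} cannot be lowered at even one value of $t\in(0,1)$.

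The theorem also shows that the equality between minimal displacement and escape rate fails in complete $1$-convex spaces, where these quantities can be $1$ and $0$. This equality was proved by Kohlberg and Neyman \cite{KN} in normed spaces and by Gaubert and Vigeral \cite{GV} in metrically star-shaped spaces. Finally, taking $\eta(t)=1-t$, we see that no asymptotic regularity theorem can cover all the $(r,\eta)$-convex spaces proposed in \cite[Remark 2.3]{LN}. Our argument does not decide the case of weakly convex bicombings, which is also mentioned there.
\end{remark}

\section{Proof of the main result}\label{sec-main}

A chain of cost less than $1$ from $Tw$ to $w$ may be viewed as an approximate proof of the equation $Tw=w$. We refute it in the way such an equation is refuted in syntactic unification. We replace terms $[x,y]_t$ by their children until all terms begin with $T$, cancel $T$, and repeat with a term of smaller depth. Doing this afresh in each round would add the cost of the original chain every time. We therefore store both the terms already reached and the links that have been paid for but not yet used.

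By a {\em graph} we mean a finite multigraph whose vertices are terms and whose edges are links. Its cost is the sum of the costs of its edges. If $A$ is a set of terms and $P$ is a chain, then $A\cup P$ denotes $A$ together with the terms visited by $P$.

\begin{definition}
A {\em record} based on a set $A$ of terms is an object of one of the following two kinds. Each record has a set of terms and a nonnegative {\em reserve}, denoted by $\res$.
\begin{enumerate}
\item A {\em relay} is a graph $G$ each of whose components has a vertex in $A$. Its terms are the vertices of $G$, and its reserve is $c(G)$.
\item A {\em block} is a quadruple $(V,G,\lambda,R)$. Here $\lambda\in[0,1]$, $G$ is a connected graph, and $R$ is a chain from a term of $A$ to a vertex of $G$. Moreover, $V$ is a finite set of triples $(x,y,t)$ with $x\in A$, $y$ a vertex of $G$ and $0\le t\le\lambda$. The terms of the block are the $[x,y]_t$ with $(x,y,t)\in V$, and its reserve is $c(G)+\lambda c(R)$.
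\end{enumerate}
A {\em stack} based on $A$ is a finite, possibly empty, sequence of records, each based on the union of $A$ and the terms of the preceding records. It {\em covers} the terms of $A$ and of its records. Its reserve is the sum of the reserves of its records.
\end{definition}

A stack based on $A$ is also based on every larger set. It can therefore be appended to any stack that covers $A$. Note also that if $x$ and $y$ are both covered, then $[x,y]_t$ can be covered without increasing the reserve. For this we append the block with $V=\{(x,y,t)\}$ and $\lambda=1$ in which $G$ and $R$ consist of the single term $y$.

The first lemma contains the only estimate of the proof. It uses the standard device of rounding at a random threshold.

\begin{lemma}\label{lem-block}
Let $\cB=(V,G,\lambda,R)$ be a block based on $A$, and let $P$ be a chain of side links and slides starting at a term of $\cB$. Then there exist
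\begin{itemize}
\item a chain $P'$ from a term of $A$ to a child of positive weight of the last term of $P$,
\item a stack $\cS'$ based on $A\cup P'$ that covers the terms of $\cB$ and of $P$,
\end{itemize}
such that
\begin{equation}\label{ineq-block}
c(P')+(1-\alpha)\res(\cS')\le c(P)+\res(\cB).
\end{equation}
If $\lambda=0$, then in addition $|P'|\le|P|$.
\end{lemma}

\begin{proof}
Write the terms of $P$ as $[x_j,y_j]_{t_j}$, $0\le j\le m$, with $(x_0,y_0,t_0)\in V$. Choosing the order of the children successively, we may assume that the $j$-th link is of one of three types:
\begin{itemize}
\item a side link carrying a link $\ell_j$ from $x_{j-1}$ to $x_j$, with $y_j=y_{j-1}$ and $t_j=t_{j-1}$ (we write $j\in J_x$);
\item a side link carrying a link $\ell_j$ from $y_{j-1}$ to $y_j$, with $x_j=x_{j-1}$ and $t_j=t_{j-1}$ (we write $j\in J_y$);
\item a slide carrying a chain $R_j$ from $x_j=x_{j-1}$ to $y_j=y_{j-1}$ (we write $j\in J_s$).
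\end{itemize}
Put $\mu=\max\{\lambda,t_0,\ldots,t_m\}$ and
\begin{align*}
a&=c(G)+\sum_{j\in J_x\cup J_y}c(\ell_j), &
\sigma&=\lambda c(R)+\sum_{j\in J_s}|t_j-t_{j-1}|\,c(R_j),\\
f&=\sum_{j\in J_y}c(\ell_j), &
D&=\sum_{j\in J_x}t_jc(\ell_j)+\sum_{j\in J_y}(1-t_j)c(\ell_j).
\end{align*}
The right-hand side of \eqref{ineq-block} equals $a+\sigma-\beta D$. We describe several admissible pairs $(P',\cS')$, and call the left-hand side of \eqref{ineq-block} the {\em value} of the pair.

\medskip
\noindent{\em Keeping the block, when $\mu<1$.} Let $P'$ be the chain from $x_0$ to $x_m$ formed by the links $\ell_j$, $j\in J_x$. It visits every $x_j$, and $x_m$ has weight $1-t_m>0$. Let $\cS'$ consist of the single block $(V',G',\mu,R')$ defined as follows. The set $V'$ is $V$ together with all $(x_j,y_j,t_j)$. The graph $G'$ is $G$ together with the links $\ell_j$, $j\in J_y$, and their ends. The chain $R'$ is a cheapest one among $R$ and the $R_j$. This is a block based on $A\cup P'$. Since $t_0\le\lambda$, we have $\mu\le\lambda+\sum_{j\in J_s}|t_j-t_{j-1}|$, and so $\mu c(R')\le\sigma$. As $c(P')+c(G')=a$ and $c(G')\ge f$, the value is at most
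\begin{equation}\label{val-keep}
a+(1-\alpha)\sigma-\alpha f.
\end{equation}

\noindent{\em Opening the block at a level $\theta\in(0,\mu)$.} Put $z_j=y_j$ if $t_j>\theta$ and $z_j=x_j$ otherwise. Since $0<\theta<1$, the selected child $z_m$ has positive weight. Say that $j\in J_s$ is a {\em crossing} if exactly one of $t_{j-1},t_j$ exceeds $\theta$. Form a graph $G_\theta$ from
\begin{itemize}
\item $G$, all the terms $x_j,y_j$ and all the links $\ell_j$,
\item the chain $R_j$ for each crossing $j$,
\item the chain $R$, if $\theta<\lambda$,
\end{itemize}
where each occurrence of a link is a separate edge. Then $c(G_\theta)=a+\sigma_\theta$, with $\int_0^\mu\sigma_\theta\,d\theta=\sigma$.

Every component of $G_\theta$ meets $A$. Indeed, all the $x_j$ are connected to $x_0\in A$, while $G$ and all the $y_j$ lie in one component. If $\theta<\lambda$, this component is joined to $A$ by $R$. Otherwise $t_0\le\theta<\max_jt_j$, so there is a crossing, and its chain joins this component to some $x_j$.

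We define $P'$ as follows. If $t_0\le\theta$, start at $z_0=x_0\in A$. If $t_0>\theta$, then $\theta<\lambda$, and we start with a simple path from $A$ to $z_0=y_0$ along edges of $R$ and $G$. Then pass through $z_1,\ldots,z_m$. At step $j$, use $R_j$ if $j$ is a crossing, and use $\ell_j$ if it lies on the selected side. In all other cases $z_j=z_{j-1}$ and no link is needed. No edge of $G_\theta$ is used twice.

Delete the edges of $P'$ from $G_\theta$, keeping all vertices. Each component of the remaining graph is either a component of $G_\theta$ or contains a term of $P'$. This graph is therefore a relay based on $A\cup P'$. Both children of every term of $\cB$ or $P$ are now covered, so we can cover these terms by appending blocks of reserve $0$. Let $\cS'$ be the resulting stack. Then $c(P')+\res(\cS')=a+\sigma_\theta$, and the unused links $\ell_j$ give
\[
\res(\cS')\ge D_\theta:=\sum_{j\in J_x,\ t_j>\theta}c(\ell_j)+\sum_{j\in J_y,\ t_j\le\theta}c(\ell_j).
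\]
Hence the value is at most
\begin{equation}\label{val-open}
a+\sigma_\theta-\alpha D_\theta,\qquad\text{where}\quad\int_0^\mu D_\theta\,d\theta=D-(1-\mu)f.
\end{equation}

\noindent{\em Choice of the pair.} If $\mu=1$, the average of the bound \eqref{val-open} over $\theta\in(0,1)$ is $a+\sigma-\alpha D\le a+\sigma-\beta D$. If $\mu<1$, open the block at a level chosen with density $\alpha$ on $(0,\mu)$, and keep it with the remaining probability $1-\alpha\mu$. By \eqref{val-keep} and \eqref{val-open}, the mean of the corresponding bounds is
\[
a+\alpha\sigma-\alpha^2D+\alpha^2(1-\mu)f+(1-\alpha\mu)\big((1-\alpha)\sigma-\alpha f\big).
\]
This is at most $a+\sigma-\beta D$, because $\alpha^2=\beta$ and $\alpha(1-\mu)\le1-\alpha\mu\le1$. In both cases some pair satisfies \eqref{ineq-block}.

Finally, suppose that $\lambda=0$. Then $t_0=0$, and each chain $P'$ above consists only of links $\ell_j$ and chains $R_j$, each used at most once. Thus $|P'|\le|P|$.
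\end{proof}

The second lemma carries a chain through an entire stack.

\begin{lemma}\label{lem-sweep}
Let $B$ be a set of terms of the form $Tz$, and let $\cS$ be a stack based on $B$. Let $P$ be a chain that starts at a term covered by $\cS$ and ends at a term $p$. Assume that $c(P)+\res(\cS)<1$. Then there exist
\begin{itemize}
\item a chain $Q$ such that $TQ$ starts in $B$ and ends at a term of depth at most $h(p)$,
\item a stack $\cS'$ based on $B\cup TQ$ that covers the terms of $P$ and all terms covered by $\cS$,
\end{itemize}
such that
\[
c(Q)+(1-\alpha)\res(\cS')\le c(P)+\res(\cS).
\]
\end{lemma}

\begin{proof}
Call a link of a chain {\em rising} if it is a collapse traversed from $x$ to $[x,y]_0$. We first extend Lemma \ref{lem-block} slightly.

\medskip
\noindent$(*)$ {\em Let $L$ be a chain without jumps or rising links, starting at a term of a block $\cB=(V,G,\lambda,R)$ based on $A$. Then there exist a chain $L^*$ from $A$ to the last term of $L$ or to one of its children, and a stack $\cS^*$ based on $A\cup L^*$ covering the terms of $\cB$ and $L$, such that
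\[
c(L^*)+(1-\alpha)\res(\cS^*)\le c(L)+\res(\cB).
\]
If $\lambda=0$, then $|L^*|\le|L|$.}

\medskip
To see this, apply Lemma \ref{lem-block} to the longest initial part $L_1$ of $L$ consisting of side links and slides, obtaining $L_1'$ and $\cS^*$. If $L_1=L$, take $L^*=L_1'$. Otherwise the next link is a collapse from the last term of $L_1$ to its only child of positive weight. That child is the last term of $L_1'$, so we may replace $L_1$ and this collapse by $L_1'$. This proves $(*)$.

We prove the lemma by induction on the number of records of $\cS$ and, for a fixed number of records, by induction on $|P|$. Since $c(P)<1$, none of the links of $P$ is a jump.

\medskip
\noindent{\em Case 1: $P$ has a rising link.} Suppose that the last one goes from $x$ to $[x,y]_0$, and let $L$ be the part of $P$ after it. Consider the block based on $\{x\}$ in which $V=\{(x,y,0)\}$, $G$ is the single vertex $y$, $\lambda=0$ and $R$ is a jump from $x$ to $y$. Its reserve is $0$. Applying $(*)$ gives a chain $L^*$ starting at $x$ and a stack $\cS^*$. Let $P^*$ be obtained from $P$ by replacing the rising link and $L$ by $L^*$. Then $|P^*|<|P|$, the last term of $P^*$ has depth at most $h(p)$, and
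\[
c(P^*)+(1-\alpha)\res(\cS^*)\le c(P).
\]
The induction hypothesis applies to $\cS$ and $P^*$. It gives $Q$ and a stack covering the terms of $P^*$. Appending $\cS^*$ to this stack and adding the two inequalities finishes the case.

\medskip
\noindent{\em Case 2: $P$ has no rising link and $\cS$ is nonempty.} Let $\cR$ be the last record of $\cS$, let $\cS_-$ consist of the other records, and let $A$ be the set covered by $\cS_-$. We construct a chain $P^*$ from $A$ to a term of depth at most $h(p)$, and a stack $\cS^*$ based on $A\cup P^*$ covering the terms of $\cR$ and $P$, such that
\begin{equation}\label{ineq-record}
c(P^*)+(1-\alpha)\res(\cS^*)\le c(P)+\res(\cR).
\end{equation}
If $P$ starts in $A$, take $P^*=P$ and $\cS^*=(\cR)$. Otherwise $P$ starts at a term of $\cR$. If $\cR$ is a block, use $(*)$. If $\cR$ is a relay, choose a simple path in it from $A$ to the first term of $P$. Let $P^*$ be this path followed by $P$, and let $\cS^*$ be the relay obtained by deleting the edges of the path and keeping all vertices.

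By \eqref{ineq-record}, $c(P^*)+\res(\cS_-)<1$. Apply the induction hypothesis to $\cS_-$ and $P^*$, and append $\cS^*$ as in Case 1.

\medskip
\noindent{\em Case 3: $P$ has no rising link and $\cS$ is empty.} Now $P$ starts in $B$. A link leaving a term $Tz$ is a jump, a rising link, or a link $T\ell$. Hence $P=TQ$ for some chain $Q$, and we take $\cS'$ empty.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

(i) By continuity we may assume that $w$ is a term with $h(w)\le n$. Suppose that some chain $P_0$ from $Tw$ to $w$ has $c(P_0)<(1-\alpha)^n$. In particular, $\alpha<1$ unless $n=0$. For $k=0,\ldots,n$ we construct a set $B_k$ of terms of the form $Tz$, a stack $\cS_k$ based on $B_k$ and a chain $P_k$ such that:
\begin{itemize}
\item[(a)] $P_k$ starts at a term covered by $\cS_k$ and ends at a term of depth at most $n-k$;
\item[(b)] if $Tz\in B_k$, then $z$ is covered by $\cS_k$ or is a term of $P_k$;
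\item[(c)] $c(P_k)+\res(\cS_k)<(1-\alpha)^{n-k}$.
\end{itemize}
These conditions hold for $k=0$ with $B_0=\{Tw\}$ and the empty stack.

Suppose that they hold for some $k<n$. By (a) and (c), Lemma \ref{lem-sweep} applies and gives $Q$ and $\cS'$. Set
\[
P_{k+1}=Q,\qquad B_{k+1}=B_k\cup TQ,\qquad\cS_{k+1}=\cS'.
\]
By (b), $\cS_{k+1}$ covers every $z$ with $Tz\in B_k$. The first term of $Q$ is such a $z$, and its last term has depth at most $n-k-1$, which gives (a). Every new element of $B_{k+1}$ is $Tz$ for a term $z$ of $Q$, which gives (b). Condition (c) follows from
\[
(1-\alpha)\big(c(Q)+\res(\cS')\big)\le c(P_k)+\res(\cS_k)<(1-\alpha)^{n-k}.
\]

For $k=n$, Lemma \ref{lem-sweep} applies once more. It produces a term of the form $Tz$ and of depth $0$, a contradiction.

\medskip
(ii) We may assume that $M=1$. By (i), $d(u,Tu)=1$, so $F_\delta$ has diameter $1$. We slow $T$ down by a shift of coordinates, a device familiar from the linear lower bounds \cite{CC,PR}.

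For an integer $K\ge1$, let $Y=(F_\delta)^K$ with the average of the coordinate distances. Let $\bar u=(u,\ldots,u)$ and
\[
S(w_1,\ldots,w_K)=(Tw_K,w_1,\ldots,w_{K-1}).
\]
Then $S$ is nonexpansive, and the triangle inequality gives $d(w,Sw)\ge d(w_K,Tw_K)/K$. For $j\ge0$ put
\[
Y_j=\prod_{i=1}^KF_\delta^{(\lfloor(j+K-i)/K\rfloor)}.
\]
These sets are closed, convex and increasing in $j$. They contain $\bar u$ and satisfy $S(Y_j)\subseteq Y_{j+1}$. By (i),
\[
d(w,Sw)\ge\frac{(1-\alpha)^{\lfloor j/K\rfloor}}K\quad\text{for }w\in Y_j.
\]
Fix $j=\lceil n/N\rceil$. If $\alpha=0$, take $K=1$. Otherwise let $q=\lfloor1/\alpha\rfloor$ and $K=\lfloor j/q\rfloor+1$. Then $K\le1+2\alpha j$, $\lfloor j/K\rfloor\le q-1$ and $(1-\alpha)^{q-1}\ge(1-1/q)^{q-1}\ge1/e$. In either case,
\begin{equation}\label{ineq-S}
d(w,Sw)\ge\frac1{e(1+2\alpha\lceil n/N\rceil)}\quad\text{for }w\in Y_{\lceil n/N\rceil}.
\end{equation}

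Now let $X=Y^N$ with the maximum metric and the starting point $(\bar u,\ldots,\bar u)$. For $x=(y_1,\ldots,y_N)$, let $T_1x$ have first coordinate $Sy_N$, and for $2\le i\le N$ let $T_ix$ have $i$-th coordinate $y_{i-1}$. All other coordinates of $T_1x,\ldots,T_Nx$ are $\bar u$. These mappings are nonexpansive. By induction on $m$,
\[
C_m\subseteq\prod_{i=1}^NY_{\lfloor(m+N-i)/N\rfloor}.
\]
Hence all coordinates of a point $x\in C_n$ lie in $Y_{\lceil n/N\rceil}$. If $i\in\{1,\ldots,N\}$ and $i\equiv k\pmod N$, the $i$-th coordinate of $T_{k,N}x$ is $Sy_i$. So $d(x,T_{k,N}x)\ge d(y_i,Sy_i)$, and \eqref{ineq-S} completes the proof.\hfill$\Box$

\section{Proof of Theorem \ref{thm-halpern}}

We may again assume that $M=1$. For $\lambda,a\in[0,1]$ put
\[
g_\lambda(a)=\lambda+\delta\min\{1-\lambda,a\}+\beta(1-\lambda)a.
\]

\begin{lemma}\label{lem-cone}
There exist a $\delta$-convex space $X$ of diameter $1$, a point $u\in X$ and a distance-preserving mapping $T:X\to X$ such that, for all $y,z\in X$ and $\lambda\in[0,1]$,
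\[
d(u,Tz)=1\quad\text{and}\quad d\big(\lambda u\oplus(1-\lambda)Ty,\,Tz\big)=g_\lambda(d(y,z)).
\]
\end{lemma}

\begin{proof}
For a metric space $Y$ of diameter at most $1$, let $\widehat Y$ be $Y\times[0,1]$ with $Y\times\{0\}$ identified to a point $u$, and let $\widehat\emptyset=\{u\}$. The formula
\[
d\big((y,s),(z,t)\big)=\min\big\{\max\{s,t\},\ |s-t|+d(y,z)\big\}
\]
defines a metric on $\widehat Y$ bounded by $1$. Indeed, both expressions in the minimum satisfy the triangle inequality, and $\max\{s,t\}\le\max\{s,t'\}+|t'-t|$ handles the mixed case. The mappings $H_t(y,s)=(y,ts)$, $t\in[0,1]$, are nonexpansive, and $d(H_tp,H_{t'}p)=|t-t'|d(u,p)$.

Let $\Phi(Y)$ be the set of finitely supported probability measures on $\widehat Y$, with the $1$-Wasserstein metric. We identify points with their Dirac measures. This metric is jointly convex, and the distance from a measure to a point is the mean distance to that point. Since $\Phi$ preserves isometric inclusions, the spaces $X_0=\Phi(\emptyset)$, $X_{k+1}=\Phi(X_k)$ increase, and their union $X$ satisfies $X=\Phi(X)$. Put $Ty=(y,1)$. Then $T$ preserves distances and $d(u,Tz)=1$.

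Writing $+$ for addition of measures, define
\[
\gamma_{u,y}(t)=\delta\,(H_t)_*y+\beta\big((1-t)u+ty\big),\qquad\gamma_{x,y}(t)=(1-t)x+ty\quad(x\ne u).
\]
By joint convexity, each $\gamma_{x,y}$ is a $d(x,y)$-Lipschitz path from $x$ to $y$, and $\gamma_{x,y}(t)$ is $(\delta+\beta t)$-Lipschitz in $y$. So $X$ is $\delta$-convex. Finally, $\gamma_{u,Ty}(1-\lambda)$ has masses $\delta$, $\beta\lambda$, $\beta(1-\lambda)$ at $(y,1-\lambda)$, $u$, $(y,1)$. The distances of these points from $(z,1)$ are $\lambda+\min\{1-\lambda,d(y,z)\}$, $1$ and $d(y,z)$, which gives the formula.
\end{proof}

\subsection{The lower bound}

Take $T_1=\cdots=T_N=T$ in the space of Lemma \ref{lem-cone}. The function $g_\lambda$ is nondecreasing, maps $[0,1]$ into itself, and satisfies
\begin{equation}\label{ineq-g}
a\le g_\lambda(a)\le\lambda+(1-\beta\lambda)a,
\end{equation}
with equality on the right when $a\le1-\lambda$.

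Let $(x_n)$ be given by \eqref{it1} and put $\omega_n=d(x_n,T^Nx_n)$. If $n<N$, then $n$ applications of the lemma and \eqref{ineq-g} give $\omega_n\ge d(u,T^{N-n}x_n)=1$.

Let $n\ge N$ and $g=g_{\lambda_n}\circ\cdots\circ g_{\lambda_{n-N+1}}$. By the lemma,
\[
d(x_n,T^Nz)=g(d(x_{n-N},z))\quad\text{for all }z\in X.
\]
The corresponding composition of the affine majorants in \eqref{ineq-g} has the form $a\mapsto\Lambda+Wa$, and induction on the number of factors shows that
\[
W=\prod_{k=n-N+1}^n(1-\beta\lambda_k)=1-\beta\Lambda.
\]
Put $a=d(x_{n-N},x_n)$ and $\omega=\omega_{n-N}$. Then $\omega_n=g(a)$ and
\[
\omega\le a+d(x_n,T^Nx_{n-N})=a+g(0)\le a+\Lambda.
\]
If, in computing $g(a)$, each $g_{\lambda_k}$ is evaluated at a point of $[0,1-\lambda_k]$, then
\[
\omega_n=\Lambda+Wa\ge\Lambda+W(\omega-\Lambda)=\omega-\beta\Lambda(\omega-\Lambda)=W\omega+\beta\Lambda^2.
\]
Otherwise, monotonicity and \eqref{ineq-g} give, for some $k\in(n-N,n]$,
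\[
\omega_n\ge g_{\lambda_k}(1-\lambda_k)=1-\beta\lambda_k(1-\lambda_k)\ge\max\{1-\beta/4,\,W\}.
\]
The function $\omega\mapsto\omega-\beta\omega^2/4$ increases on $[0,1]$. So in both cases
\[
\omega_n\ge\max\{\omega-\beta\omega^2/4,\ W\omega\},
\]
and Theorem \ref{thm-halpern}(i) for \eqref{it1} follows by induction.

For $n\ge1$, the $n$-th point of \eqref{it2} is the $n$-th point of \eqref{it1} with the weights $\lambda_2,\ldots,\lambda_n,0$. Hence the bound also holds for \eqref{it2}.\hfill$\Box$

\subsection{The upper bound}

Put $S=T_N\cdots T_1$, $y_k=x_{kN}$ and $s_k=\rho_{k-1}/2$, so that $y_k=s_ku\oplus(1-s_k)Sy_{k-1}$ for $k\ge1$. We claim that $d(y_k,y_{k-1})\le s_k$. This holds for $k=1$, since $s_1=1/2$. Assume it for some $k$, and let $p=s_ku\oplus(1-s_k)Sy_k$. By \eqref{convex},
\[
d(y_k,p)\le(1-\beta s_k)s_k=\rho_k-s_k.
\]
The points $p$ and $y_{k+1}$ lie on the selected geodesic from $u$ to $Sy_k$. Therefore $d(p,y_{k+1})\le s_k-s_{k+1}$ and $d(p,Sy_k)\le s_k$. The first inequality gives $d(y_k,y_{k+1})\le\rho_k-s_{k+1}=s_{k+1}$, which proves the claim. The second gives $d(y_k,Sy_k)\le\rho_k$, and this also holds for $k=0$.

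If $n=kN+i$ with $0\le i<N$, then $x_n=T_i\cdots T_1y_k$ and $T_{n,N}x_n=T_i\cdots T_1Sy_k$. Thus $d(x_n,T_{n,N}x_n)\le\rho_k$.\hfill$\Box$

\end{document}
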